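# THE UPPER BOUND THEOREM UNDER A TOLERANCE, AND THE COST OF OUTER APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The outer approximation methods of Falk and Hoffman [5], Hoffman [7] and Thieu, Tam and Ban [14] minimize a concave function by enclosing the feasible set in a polytope and searching its vertices. Their cost depends on the combinatorial size of this polytope. By McMullen's upper bound theorem [9], the largest number of faces of a polytope in $R^n$ with $m\ge 2n$ facets is $(m/n)^{\lfloor n/2\rfloor}$, up to a factor exponential in $n$. In computation, however, the constraints are enforced only within a tolerance [14, Remark 1], so any polytope close to the feasible set will do. We determine how much this freedom can save.

Write $\operatorname{fac}(P)$ for the number of nonempty faces, of all dimensions, of a polytope $P$. Let $U(n,m,\varepsilon)$ be the least number such that every polytope $D\subset R^n$ with at most $m$ facets and centroid at the origin admits a polytope $P$ with
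$$D\subset P\subset(1+\varepsilon)D,\qquad \operatorname{fac}(P)\le U(n,m,\varepsilon).$$
For $m=\infty$ we let $D$ be any convex body with centroid at the origin. Throughout, $m>n\ge2$, and $C,c$ denote positive absolute constants that may change from line to line. Put
$$q=\min\{n,\ \log(e+m/n)\}.$$
Our main result is that, for all $\varepsilon$ below an absolute constant,
$$(\varepsilon^2q)^{\left(\frac12-\frac{C}{\log(1/\varepsilon)}\right)n}\ \le\ U(n,m,\varepsilon)\ \le\ (Cq/\varepsilon)^{n/2}.\tag{1}$$
Hence $U=q^{(1/2+o(1))n}$ when $q\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log q)$. In this range the tolerance replaces McMullen's base $m/n$ by its logarithm, capped at $n$, and leaves his exponent unchanged.

The closest earlier result is due to Arya, Arya, da Fonseca and Mount [1]. They showed that in fixed dimension every convex body has an approximating polytope with $O(\varepsilon^{-(n-1)/2})$ faces, without tracking the dependence on $n$. Naszódi, Nazarov and Ryabogin [12] obtained $C^n\varepsilon^{-(n-1)/2}$ for vertices alone. The published lower bounds known to us, including those of [6] for faces of intermediate dimension, come from the Euclidean ball or other smooth bodies. But the ball has approximations with only $(C/\varepsilon)^{n/2}$ faces, so it cannot give (1).

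Three features of our results should be pointed out.

1) The upper bound needs no new normals: it suffices to relax the right-hand sides at random.

2) The lower bound holds for every approximating polytope, whatever its normals and however degenerate it is. At a fixed small tolerance, the worst case is superexponential in $n$ as soon as $m/n\to\infty$.

3) The best constant in the theorem of [1], in the present normalization, is $n^{(1/2+o(1))n}$.

The lower bound counts faces of all dimensions. It bounds the vertices of simple polytopes, but not those of degenerate ones.

Section 2 describes a relaxed form of the finite algorithm of [14], and Section 3 bounds its vertex sets. Section 4 proves the lower bound. Section 5 treats general convex bodies and completes the proof of (1). Section 6 contains two examples.

## 2. DESCRIPTION OF THE ALGORITHM

Let $f$ be continuous and quasi-concave, and consider
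$$\text{Minimize } f(x)\ \text{ over }\ D=\{x: A_ix\le1,\ i=1,\dots,m\},\tag{P}$$
where $D$ is a polytope with centroid at the origin. For the algorithm we assume that the first $n+1$ inequalities define a simplex $T$. Such inequalities can always be appended.

Fix $0<\varepsilon\le1$ and $\beta\ge1$. The relaxed right-hand sides are
$$b_i=1+\varepsilon\xi_i,\qquad \Pr(\xi_i\le t)=t^\beta\quad(0\le t\le1),\tag{2}$$
with independent $\xi_i$. Each $\xi_i$ is drawn only when its constraint is first imposed. Random right-hand sides were used by Kelner and Spielman [8] to bound two-dimensional shadows.

THE ALGORITHM.

*Initialization.* Set $S_1=\{x:A_ix\le b_i,\ i\le n+1\}$.

*Step $k=1,2,\dots$* Let $x^k$ minimize $f$ over the vertex set $V_k$ of $S_k$.

a) If $A_ix^k\le1+\varepsilon$ for all $i$, stop.

b) Otherwise choose $i$ maximizing $A_ix^k$ and set $S_{k+1}=S_k\cap\{x:A_ix\le b_i\}$. Compute $V_{k+1}$ as in [14, Section 4].

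More generally, an *insertion process* starts from $R^n$ and imposes inequalities $A_ix\le b_i$ one at a time, each at most once. Its next choice, or its decision to stop, may depend on the values $b_i$ already drawn.

PROPOSITION 1. *The algorithm stops within $m$ steps at a point $x^k\in(1+\varepsilon)D$ with $f(x^k)\le\min_Df$. In any insertion process, almost surely, every vertex lies on exactly $n$ of the imposed hyperplanes.*

*Proof.* A constraint chosen in b) has not been imposed before, because $b_i\le1+\varepsilon$. Also $S_k\supset D$, and $f$ attains its minimum over $S_k$ at a vertex. Finally, each new $b_i$ has a density and is independent of the past. So almost surely its hyperplane contains no flat cut out by earlier hyperplanes. ∎

## 3. UPPER BOUND THEOREM

We play a volume in $R^n$ against a volume in the polar body $D^\circ$, an idea also used in [1] and [12]. We need the Blaschke–Santaló inequality [10]: if $D$ has centroid $0$, then $\operatorname{vol}D\cdot\operatorname{vol}D^\circ$ is at most its value for the ball. Consequently
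$$n!\,\operatorname{vol}D\cdot\operatorname{vol}D^\circ\le(2\pi)^n.\tag{3}$$

PROPOSITION 2. *Let $D$ be a convex body with centroid $0$, let $A_1,\dots,A_m\in D^\circ$, and let $N(y)$ be the number of indices with $1<A_iy<1+\varepsilon$. For any bounded Borel set $\Omega$, the vertex sets $V_k$ of any insertion process satisfy*
$$E\max_k|V_k\cap\Omega|\le\Big(\frac{2\pi e\beta}{\varepsilon}\Big)^{n/2}\Big(\frac1{\operatorname{vol}D}\int_\Omega\Big(1+\frac{N(y)}n\Big)^{n/\beta}dy\Big)^{1/2}.$$

*Proof.* Put $\delta(y)=n/(n+N(y))$ and $\lambda=(\beta/\varepsilon)\delta^{-1/\beta}$. Let $\alpha_i(y)=\Pr(b_i<A_iy)$, and let $\alpha_i'(y)$ be the density of $b_i$ at $A_iy$. In the slab $1<A_iy<1+\varepsilon$ we have
$$\alpha_i'=(\beta/\varepsilon)\alpha_i^{1-1/\beta}\le\lambda(\alpha_i+\delta),$$
as one sees by separating the cases $\alpha_i\ge\delta$ and $\alpha_i<\delta$. Outside the slab $\alpha_i'=0$. Hence
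$$1-\alpha_i+\alpha_i'/\lambda\le d_i,\tag{4}$$
where $d_i=1+\delta$ in the slab and $d_i=1$ elsewhere.

Let $I$ be a set of imposed indices with linearly independent rows. Write $H_I=\{y:A_iy=b_i,\ i\in I\}$, and let $\Delta_I$ be the volume of the parallelepiped spanned by these rows. Let $\sigma_I$ be Lebesgue measure on $H_I$ divided by $\Delta_I$. For $I=\emptyset$ this is Lebesgue measure on $R^n$. If $H_I$ is a vertex $v$, write $\Delta(v)=\Delta_I$.

At any moment, let $S$ be the current polyhedron, and let $w=1_\Omega\prod d_j$, the product being over the indices not yet imposed. Define
$$Z=\sum_{|I|<n}\int_{H_I\cap S}\lambda^{n-|I|}w\,d\sigma_I+\sum_v\frac{w(v)}{\Delta(v)},$$
where $v$ runs over all vertices that have appeared so far.

When constraint $j$ is imposed, the old vertex terms do not increase. The term of $I$ is restricted to $A_jy\le b_j$, and it may give rise to a term for $I\cup\{j\}$. By the coarea formula, the conditional expectation of these two terms together is at most
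$$\int_{H_I\cap S}\lambda^{n-|I|}\,w\,\frac{1-\alpha_j+\alpha_j'/\lambda}{d_j}\,d\sigma_I.$$
By (4), $Z$ is therefore a supermartingale. Its initial value is $\int_\Omega\lambda^n(1+\delta)^N\le e^n\int_\Omega\lambda^n$. Since $w\ge1$ on $\Omega$,
$$E\sum_{v\in\Omega}\frac1{\Delta(v)}\le e^n\int_\Omega\lambda^n,\tag{5}$$
the sum being over all vertices that ever appear.

For $v\in V_k$, the simplex spanned by $0$ and the $n$ rows active at $v$ has volume $\Delta(v)/n!$. It lies in $D^\circ$ and in the normal cone of $v$. Thus $\sum_{v\in V_k}\Delta(v)\le n!\operatorname{vol}D^\circ$. By the Cauchy–Schwarz inequality,
$$\max_k|V_k\cap\Omega|^2\le n!\operatorname{vol}D^\circ\sum_{v\in\Omega}1/\Delta(v).$$
Now apply (3), (5) and Jensen's inequality. ∎

THEOREM 1. *Let $D$ be as in* (P), *let $0<\varepsilon\le1$, and take $\beta=\log(e+m/n)$ in* (2).

(i) *The polytope $P=\{x:A_ix\le b_i,\ i=1,\dots,m\}$ lies between $D$ and $(1+\varepsilon)D$ and is almost surely simple. Its expected number of vertices is at most $(93\beta/\varepsilon)^{n/2}$.*

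(ii) *For every objective $f$, the algorithm satisfies*
$$E\max_k|V_k|\le(\operatorname{vol}T/\operatorname{vol}D)^{1/2}\,(93\beta/\varepsilon)^{n/2}.$$

*Proof.* We have $(1+N/n)^{1/\beta}\le e$ and $4\pi e^2<93$. Apply Proposition 2 with $\Omega=2D$ for (i), and with $\Omega=2T$ for (ii). ∎

A simple polytope has at most $2^n$ faces per vertex. So (i) gives the upper bound in (1) when $\log(e+m/n)\le n$.

*Remark 1.* Reverse search [2] lists the vertices of a simple polytope with polynomially many operations per vertex. Hence $f$ can be minimized exactly over $P$ with an expected $\operatorname{poly}(m,n)(93\beta/\varepsilon)^{n/2}$ operations and evaluations of $f$.

## 4. LOWER BOUND THEOREM

We construct a body whose boundary is a family of quadratic forms in $r$ variables, depending on $p$ parameters. We then show that a face of an approximating polytope carries enough information to locate the parameters to an accuracy of about $r^{-1/2}$.

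Let $r\le p\le r^2/16$ be positive integers and put $\kappa=p/r$. We write $\mathbf B$ for the Euclidean unit ball, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

*a) The model body.* The following fact is a standard one of Dvoretzky type.

PROPOSITION 3. *There is a linear map $J$ from $R^p$ to the symmetric $r\times r$ matrices such that*
$$\|J(a)\|\le|a|,\qquad\|J(a)\|_2^2\ge c\,(r/\kappa)\,|a|^2.\tag{6}$$

*Proof.* Let $G_1,\dots,G_p$ be independent standard Gaussian matrices, and let $J_0(a)$ be the symmetric part of $\sum a_jG_j$. For unit vectors $a,x,y$, the variable $y^T(\sum a_jG_j)x$ is standard normal. A union bound over $1/4$-nets of the three spheres gives $\|J_0(a)\|\le C\sqrt p\,|a|$ for all $a$, with probability above $1/2$.

In an orthonormal basis, $J_0$ is an $s\times p$ standard Gaussian matrix with $s=r(r+1)/2$. Its least singular value is at least $\sqrt s-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. Take $t=r/4$, note that $r\ge16$, and put $J=J_0/(C\sqrt p)$. ∎

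For any $r\times r$ matrix $H$, define $J^*(H)\in R^p$ by $\langle a,J^*(H)\rangle=\operatorname{tr}(J(a)H)$. By (6),
$$|J^*(xy^T)|\le|x||y|.\tag{7}$$
For $v\in R^r$ and $|a|\le1/2$ put
$$\varphi(v,a)=\tfrac12v^T(I+J(a))^{-1}v=\max_y\big\{\langle y,v\rangle-\tfrac12y^T(I+J(a))y\big\}.\tag{8}$$
This function is jointly convex, and $0\le\varphi\le1$ when $|v|\le1$. Our model body is
$$K_0=\{(v,a,t):|v|\le1,\ |a|\le\tfrac12,\ \varphi(v,a)\le t\le2\}\subset R^{r+p+1}.$$

Put $M(a)=2I+J(a)$. Its eigenvalues lie in $[3/2,5/2]$, and
$$\min_v\big\{\varphi(v,a)+\tfrac12|z-v|^2\big\}=\tfrac12z^TM(a)^{-1}z,\tag{9}$$
with a minimizer satisfying $|v|\le|z|$.

Finally let $\Xi(a)=J^*(M(a)^{-1})$. Since
$$\langle a-a',\Xi(a')-\Xi(a)\rangle=\operatorname{tr}\big(J(a-a')M(a')^{-1}J(a-a')M(a)^{-1}\big)\ge\tfrac4{25}\|J(a-a')\|_2^2,$$
we have
$$|\Xi(a)-\Xi(a')|\ge c\,(r/\kappa)\,|a-a'|.\tag{10}$$

*b) An estimate for Jacobians.* The Fourier transform of a Jacobian matrix has rank one, and by (7) $J^*$ is small on such matrices. This way of using the Fourier transform comes from the theory of compensated compactness [13].

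Let $\ell=1/(10\sqrt r)$. Let $\rho(\zeta)$ be a constant multiple of $\prod_{i\le r}\cos^3(\pi\zeta_i/2\ell)$ on $[-\ell,\ell]^r$ and zero elsewhere, normalized so that $\rho^2$ is a probability density. Its support lies in $\mathbf B/10$.

PROPOSITION 4. *Let $\zeta$ have density $\rho^2$. Let $G:R^r\to R^r$ be $7$-Lipschitz, with $|G|\le6$ on the support of $\rho$. Then, for every $r\times r$ matrix $H$,*
$$E\,|J^*(DG(\zeta)H)|^2\le C\|H\|^2\big(r+r^2E|G(\zeta)|^2\big).$$

*Proof.* The Fourier transform of $D(\rho G)$ at frequency $\omega$ is $i\,\widehat{\rho G}(\omega)\,\omega^T$. Apply (7) to its real and imaginary parts. Plancherel's theorem gives
$$\int|J^*(D(\rho G)H)|^2\le\|H\|^2\int\|D(\rho G)\|_2^2.$$
Now $D(\rho G)=\rho\,DG+G\,\nabla\rho^T$. Using (7) once more for the last term,
$$E|J^*(DG\,H)|^2\le C\|H\|^2\big(E\|DG\|_2^2+E\,\Sigma|G|^2\big),\qquad\Sigma=|\nabla\rho|^2/\rho^2.$$

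Here $\|DG\|_2^2\le49r$. The variable $\Sigma$ is a sum of $r$ independent terms $(3\pi/2\ell)^2\tan^2(\pi\zeta_i/2\ell)$, which have finite variance. Thus $cr^2\le E\Sigma\le Cr^2$ and $\operatorname{Var}\Sigma\le Cr^3$. Consequently
$$E(\Sigma-2E\Sigma)_+\le\frac{\operatorname{Var}\Sigma}{4E\Sigma}\le Cr,$$
and so $E\,\Sigma|G|^2\le Cr^2E|G|^2+Cr$. ∎

*c) Counting faces.* We treat a product of $L$ copies of $K_0$ at once.

PROPOSITION 5. *There are absolute constants $\theta_0,C_0>0$ with the following property. Let $L\ge1$, $\eta>0$ and $\theta=\kappa^2\eta\le\theta_0$. Every polytope $Q$ with $K_0^L\subset Q\subset(K_0+\eta\mathbf B)^L$ satisfies*
$$\log\operatorname{fac}(Q)\ge\frac{pL}2\Big(1-\frac{C_0}{\log(1/\theta)}\Big)\log(r\eta).$$

*Proof.* We take $\theta_0\le\min\{1/2,e^{-2C_0}\}$, so we may assume $r\eta>1$. Vectors now consist of $L$ blocks, indexed by $b$, and $M(a)$ denotes the block diagonal matrix with blocks $M(a_b)$. We always have $|a_b|\le1/2$.

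*1. Faces determine Hessians.* Let $Q'$ be the image of $Q$ under $(v,a,t)\mapsto(v,a,\sum_bt_b)$. Then $\operatorname{fac}(Q')\le\operatorname{fac}(Q)$. Define
$$u(z,a)=\min\big\{s+\tfrac12|z-v|^2:(v,a,s)\in Q'\big\},\qquad u_0(z,a)=\tfrac12z^TM(a)^{-1}z.$$
The function $u$ is jointly convex. For fixed $a$ it is a Moreau envelope [11]: the minimizer $(v,s)$ is unique, and $\nabla_zu=z-v$ is $1$-Lipschitz in $z$.

Let $F(z,a)$ be the face of $Q'$ containing $(v,a,s)$ in its relative interior. Fix $a$ and a face $F$. On the set where $F(z,a)=F$, the pair $(v,s)$ also minimizes over the affine hull of $F$, with $a$ held fixed. So on this set $v$ is an affine function of $z$. Its linear part is the orthogonal projection onto
$$\{v:(v,0,s)\text{ is parallel to }F\text{ for some }s\}.$$
Hence, for each $a$ and almost every $z$,
$$\nabla_z^2u(z,a)=\Pi_{F(z,a)},$$
where $\Pi_F$ is an orthogonal projection depending only on $F$.

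*2. The error field.* By (9) and $K_0^L\subset Q$, we have $u\le u_0$ when all $|z_b|\le1$. Conversely, each block of a point of $Q$ is within $\eta$ of $K_0$, and the right side of (9) is Lipschitz in $a$. Thus
$$-C\eta L\le u-u_0\le0\qquad\text{when all }|z_b|\le1.\tag{11}$$

Let $\zeta$ have independent blocks with density $\rho^2$. Put $z=M(a)\zeta$, so that $|z_b|\le1/4$, and define
$$Y(\zeta,a)=\nabla_zu(z,a)-\zeta=\nabla_z(u-u_0)(z,a).$$
Since $|v_b|\le2$, we have $|Y_b|\le3$. Convexity of $u$ and the bound $\nabla_z^2u_0\preceq I$ give
$$(u-u_0)(z+Y/4,a)\ge(u-u_0)(z,a)+\tfrac7{32}|Y|^2.$$
Every block of $z+Y/4$ has length at most $1$. So, by (11),
$$|Y|^2\le C\eta L.\tag{12}$$

Let $\Pi_F^b$ be the $b$-th diagonal block of $\Pi_F$, and put
$$X_b(F)=J^*(\Pi_F^b),\qquad e_b(\zeta,a)=X_b\big(F(M(a)\zeta,a)\big)-\Xi(a_b).$$
Writing $D_b$ for the derivative in $\zeta_b$, we have $D_bY_b=\Pi_F^bM(a_b)-I$ almost everywhere. Hence $e_b=J^*(D_bY_b\,M(a_b)^{-1})$.

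Take two parameter values $a,a'$, with corresponding $Y,Y'$ and $e_b,e_b'$. Then
$$e_b-e_b'=J^*\big(D_b(Y_b-Y_b')\,M(a_b)^{-1}\big)+J^*\big(D_bY_b'\,(M(a_b)^{-1}-M(a_b')^{-1})\big).$$
Apply Proposition 4 to both terms, with the other blocks of $\zeta$ fixed. Since $\|M(a_b)^{-1}-M(a_b')^{-1}\|\le|a_b-a_b'|\le1$, we obtain
$$E_\zeta|e_b-e_b'|^2\le C\big(r+r^2E_\zeta|Y_b-Y_b'|^2+r^2|a_b-a_b'|^2E_\zeta|Y_b'|^2\big).\tag{13}$$

*3. Random parameters.* Let $W(t)$ be a Brownian motion in $R^{pL}$ with variance $t/(400p)$ in each coordinate. Let $a(t)$ be obtained by stopping each block when its length reaches $1/4$.

Doob's inequality for the martingale $|W_b(t)|^2-t/400$ shows that a given block stops before time $2$ with probability at most $1/p$. By the strong Markov property,
$$E|a(t)-W(t)|^2\le L/p\qquad(t\le2).\tag{14}$$

Let $t_*$ be uniform on $[1,2]$, with $t_*$, $W$ and $\zeta$ independent. For $0<\tau\le1$ put $a=a(t_*)$ and $a'=a(t_*-\tau)$. We claim that
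$$E|Y-Y'|^2\le C\eta L\tau.\tag{15}$$

Write $z=M(a)\zeta$ and $z'=M(a')\zeta$. Let $g=(g_z,g_a)$ be the subgradient of least norm of $u$ at $(z',a')$, so that $g_z=\nabla_zu(z',a')$. For every $h$,
$$u(z',a')+\langle g,(z+h-z',a-a')\rangle\le u(z+h,a)\le u(z,a)+\langle\nabla_zu(z,a),h\rangle+\tfrac12|h|^2.$$
Taking $h=Y'-Y$ gives
$$\tfrac12|Y-Y'|^2\le u(z,a)-u(z',a')-\langle g,(z-z',a-a')\rangle.$$

Now $a(t)$ is a martingale, and both $M(a)\zeta$ and $u_0(M(a)\zeta,a)=\frac12\zeta^TM(a)\zeta$ are affine in $a$. So the last term has mean zero, and
$$\tfrac12E|Y-Y'|^2\le\int_1^2\big(\chi(t)-\chi(t-\tau)\big)\,dt,\qquad\chi(t)=E\,(u-u_0)\big(M(a(t))\zeta,a(t)\big).$$
The integral equals $\int_{2-\tau}^2\chi-\int_{1-\tau}^1\chi$, which is at most $C\eta L\tau$ by (11). This proves (15).

Given $\zeta$, $t_*$ and the path up to time $t_*-\tau$, the mean of $|a_b-a_b'|^2$ is at most $\tau$. Summing (13) over $b$, and using (12) and (15), we get
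$$\sum_bE|e_b-e_b'|^2\le CL(r+r^2\eta\tau).\tag{16}$$

*4. Reading the parameters from the face.* Let $F=F(M(a)\zeta,a)$ with $a=a(t_*)$. Put
$$\tau_j=\theta^j,\qquad j_*=\Big\lfloor\frac{\log(r/\kappa^2)}{\log(1/\theta)}\Big\rfloor.$$
Let $\mathcal G_j$ be generated by $\zeta$, $t_*$ and the path of $W$ up to time $t_*-\tau_j$. Fix $0\le j<j_*$ and take $\tau=\tau_j$.

From $F$ and $\mathcal G_j$ one can compute
$$X_b(F)-e_b'=\Xi(a_b)+(e_b-e_b').$$
Choose $\hat a_b\in\mathbf B/4$ so that $\Xi(\hat a_b)$ is nearest to this vector. By (10), $|\hat a_b-a_b|\le C(\kappa/r)|e_b-e_b'|$. By (16),
$$E|\hat a-a|^2\le CL(\kappa^2/r+\kappa^2\eta\tau_j)\le CL\tau_{j+1}.$$
Since $1/p\le\kappa^2/r\le\tau_{j+1}$, (14) now gives
$$E|\hat a-W(t_*-\tau_{j+1})|^2\le CL\tau_{j+1}.\tag{17}$$

*5. Entropy.* Given $\mathcal G_j$, the vector $W(t_*-\tau_{j+1})$ is an isotropic Gaussian in $R^{pL}$ with total variance $L(\tau_j-\tau_{j+1})/400$. The Gaussian rate-distortion bound [3, Chapter 10] says that estimating an isotropic Gaussian in $R^k$ with mean square error equal to a fraction $x$ of its total variance requires mutual information at least $\frac k2\log\frac1x$. So, by (17), the conditional entropies satisfy
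$$H(F\mid\mathcal G_j)-H(F\mid\mathcal G_{j+1})\ge\frac{pL}2\big(\log(1/\theta)-C_0\big).$$
Sum over $0\le j<j_*$. Since $H(F)\le\log\operatorname{fac}(Q)$ and $j_*\log(1/\theta)\ge\log(r\theta/\kappa^2)=\log(r\eta)$, the proof is complete. ∎

THEOREM 2. *There are absolute constants $\varepsilon_0,C>0$ such that, for $m>n\ge2$ and $0<\varepsilon\le\varepsilon_0$, some polytope $D\subset R^n$ with at most $m$ facets and centroid $0$ has the following property. Every polytope $P$ with $D\subset P\subset(1+\varepsilon)D$ satisfies*
$$\operatorname{fac}(P)\ge(\varepsilon^2q)^{\left(\frac12-\frac C{\log(1/\varepsilon)}\right)n}.$$

*Proof.* Take $\varepsilon_0$ so small that the exponent is positive. We may then assume $q>\varepsilon^{-2}$. Put
$$\kappa=\lceil\log(1/\varepsilon)\rceil,\quad r=\lfloor q/(12\kappa^2)\rfloor,\quad p=\kappa r,\quad d=r+p+1,\quad L=\lfloor n/d\rfloor.$$
For small $\varepsilon_0$ we have $p\le r^2/16$ and $d\le3\kappa r\le n/\kappa$.

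A net of normals gives a polytope $D_0$ with $K_0\subset D_0\subset K_0+\varepsilon\mathbf B$ and at most $(C/\varepsilon)^d\le e^{q/2}$ facets. Let $D=D_0^L\times[-1,1]^{n-Ld}$, and take dilations about its centroid. It has at most $n(e^{q/2}+2)\le m$ facets.

Let $Q$ be the projection of $P$ onto the first $Ld$ coordinates. It has no more faces than $P$. Since $\operatorname{diam}D_0\le4$, it satisfies the hypothesis of Proposition 5 with $\eta=5\varepsilon$. For small $\varepsilon_0$,
$$\theta\le\sqrt\varepsilon,\qquad r\eta\ge\varepsilon^2q,\qquad pL\ge(1-3/\kappa)n.$$
Proposition 5 gives the result. ∎

*Remark 2.* Take the concave objective $f(x)=-\max_iA_ix$ over this $D$. An enclosing polytope whose minimizer lies in $(1+\varepsilon)D$ is itself contained in $(1+\varepsilon)D$. So Theorem 2 applies to the last polytope of every outer approximation method with this stopping rule, whatever cuts it uses.

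If that polytope $P$ is simple, it has at least $2^{-n}\operatorname{fac}(P)$ vertices. If it is degenerate, the same bound holds for the number of maximal cones in any triangulation of its normal fan. Indeed, each normal cone contains a cone of the triangulation of the same dimension, and each maximal cone has $2^n$ faces.

## 5. EXTENSION TO GENERAL CONVEX BODIES

We first show that balls have approximations with few faces.

PROPOSITION 6. *For $d\ge1$ and $0<\eta\le1$ there is a polytope in $R^d$ between $\mathbf B$ and $(1+\eta)\mathbf B$ with at most $(C/\eta)^{d/2}$ faces.*

*Proof.* Let $\psi$ be the piecewise linear interpolant of $s^2$ at the integers, so that $s^2\le\psi(s)\le s^2+1/4$. Put $R=\sqrt{d/\eta}$. The polytope $\{x:\sum\psi(x_i)\le R^2+d/4\}$ lies between $R\mathbf B$ and $(1+\eta)R\mathbf B$.

The subdifferential of $\sum\psi(x_i)$ is constant on each relatively open cell of the integer grid. So the boundary points in one cell have the same normal cone, and lie in the relative interior of the same face. At most $2^d\operatorname{vol}(4R\mathbf B)\le(C/\eta)^{d/2}$ cells meet the polytope. ∎

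THEOREM 3. (i) *For $n\ge2$ and $0<\varepsilon\le1$, every convex body $D\subset R^n$ with centroid $0$ admits a simple polytope $P$ with $D\subset P\subset(1+\varepsilon)D$ and*
$$\operatorname{fac}(P)\le(Cn/\varepsilon)^{(n-1)/2}.$$

(ii) *If $n$ exceeds an absolute constant and $0<\varepsilon\le e^{-\sqrt{\log n}}$, then*
$$U(n,\infty,\varepsilon)\ge(n/\varepsilon)^{(n-1)/2}e^{-Cn\sqrt{\log n}}.$$

*Proof.* (i) It suffices to find $P\subset(1+2\varepsilon)D$ for $\varepsilon\le1/2$. Start with $T_1=(1+2\varepsilon)D$. As long as $T_k$ contains a boundary point $x_k$ of $T_1$, choose $A_k\in D^\circ$ with $A_kx_k=1+2\varepsilon$, and put
$$T_{k+1}=T_k\cap\{y:A_ky\le1+\varepsilon\}.$$
Since $A_j(x_j-x_k)\ge\varepsilon$ for $j<k$, this construction stops. The last set $T_*$ lies in the interior of $T_1$, so it equals $\{y:A_ky\le1+\varepsilon\text{ for all }k\}$.

Let $R_k=\{y\in T_k:A_ky>1\}$. Shrinking $R_k$ by the factor $1/2$ towards $x_k$ maps it into $T_k\setminus T_{k+1}$. Hence
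$$\sum_k\operatorname{vol}R_k\le2^n\operatorname{vol}(T_1\setminus D)\le C^n\varepsilon\operatorname{vol}D.$$

Impose all the inequalities $A_ky\le b_k$, with $\beta=n$. The vertices of the resulting polytope lie in $\Omega=T_*\setminus D$. On this set $N\le\sum_k1_{R_k}$, so $\int_\Omega(1+N/n)\le C^n\varepsilon\operatorname{vol}D$. Proposition 2 bounds the expected number of vertices by $(Cn/\varepsilon)^{n/2}\varepsilon^{1/2}$, and (i) follows.

(ii) Put
$$\eta=e^{-\sqrt{\log n}},\quad r=\lfloor n/\sqrt{\log n}\rfloor,\quad p=n-1-r,\quad R=\sqrt{\eta/\varepsilon}\ge1.$$
Write $x=(v,a)\in R^{n-1}$. We place many copies of $K_0$ along a paraboloid. The affine maps
$$\Lambda_y(x,t)=(x+y,\ t+2\langle y,x\rangle+|y|^2)$$
form a group and preserve $t-|x|^2$. Choose a $12$-separated set $\mathcal N\subset R\mathbf B$ with at least $(R/12)^{n-1}$ points. Let $D$ be the convex hull of the sets $\Lambda_yK_0$, $y\in\mathcal N$, and of
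$$K_*=\{(x,t):|x|^2+3\le t\le(R+2)^2+4\}.$$
Let $P$ lie between $D$ and its $(1+\varepsilon)$-dilate about the centroid.

Use Proposition 6 to approximate the balls $|v|\le1$ and $|a|\le1/2$ from outside within the factor $1+\eta$. Let $\Gamma$ be the product of these two polytopes and the interval $-1\le t\le2$. Then $K_0\subset\Gamma$ and $\operatorname{fac}(\Gamma)\le(C/\eta)^{n/2}$. On $\Gamma$ we have $|x|\le2$ and $-5\le t-|x|^2\le2$.

Fix $y\in\mathcal N$, and let $l$ be the tangent affine function of $\varphi$ at a point with $|v|\le1$ and $|a|\le1/2$. By (8), $l(x)\le3|x|$ everywhere. We check that $t\ge l(x)$ on $\Lambda_{-y}D$:

- on $K_0$ it holds by convexity of $\varphi$;
- on the other copies, $|x|\ge10$ and $t\ge|x|^2-5\ge3|x|$;
- on $\Lambda_{-y}K_*$, $t\ge|x|^2+3\ge3|x|$.

Also $t-l(x)\le CR^2$ on $\Lambda_{-y}D$. Hence $t\ge l(x)-CR^2\varepsilon=l(x)-C\eta$ on $\Lambda_{-y}P$. It follows that $Q_y=\Gamma\cap\Lambda_{-y}P$ lies between $K_0$ and $K_0+C\eta\mathbf B$. Proposition 5, with $L=1$, gives
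$$\log\operatorname{fac}(Q_y)\ge\tfrac n2\log n-Cn\sqrt{\log n}.$$

Each face of $Q_y$ is the intersection of a face of $\Gamma$ with a face of $\Lambda_{-y}P$. So at least $\operatorname{fac}(Q_y)/\operatorname{fac}(\Gamma)-1$ proper faces of $P$ meet $\Lambda_y\Gamma$.

No proper face of $P$ meets two of the sets $\Lambda_y\Gamma$. Indeed, the midpoint of points from two of them satisfies $t-|x|^2\ge-5+16$ and $t\le(R+2)^2+2$, so it is interior to $K_*\subset P$. Summing over $y\in\mathcal N$ proves (ii). ∎

Part (i) gives the upper bound in (1) when $q=n$. Together with Theorems 1 and 2, this completes the proof of (1).

## 6. ILLUSTRATIVE EXAMPLES

First let $D$ be the Euclidean ball, and take $\varepsilon=e^{-\sqrt{\log n}}$. Proposition 6 gives an enclosing polytope with $n^{o(n)}$ faces. At the same tolerance, the body of Theorem 3 requires $n^{(1/2-o(1))n}$ faces. Thus well-chosen degenerate cuts keep the face count of the ball far below the worst case, while for that body no choice of cuts improves the leading exponent.

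Next take $m=n^2$, a fixed small $\varepsilon$, and $n$ large. An exact description may have about $n^{n/2}$ vertices. By Theorem 1, relaxing the right-hand sides leaves at most $(C\varepsilon^{-1}\log n)^{n/2}$ in expectation. For the polytope $D$ of Theorem 2, every approximation has at least $(\log n)^{cn}$ faces.

This example also shows why we count all faces. Here $d=O(\log n)$. By [12], each factor $D_0$ can be approximated by a polytope with at most $(C/\varepsilon)^d$ vertices, and hence with at most $(C/\varepsilon)^{d^2}$ facets. The resulting product has at most $(C/\varepsilon)^n$ vertices and $e^{o(n)}$ facets, so almost all of its faces have intermediate dimension.

We do not know whether every convex body can be approximated, at a fixed tolerance, by a degenerate polytope with only exponentially many vertices and facets.
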